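# Reinforcement Learning in Infinite Perfect-Information Games

Claude

*Autonomous unpublished manuscript*

**Abstract**

Pak and Xu gave conditions under which valuation-based reinforcement learning leads to subgame perfect Nash equilibrium (SPNE) in finite perfect-information games satisfying a no-indifference condition. This paper treats games with continuous payoffs, an infinite horizon and arbitrary ties. With finite action sets and chance moves, and given suitable exploration and inertia, behavior converges almost surely to the set of SPNE if and only if players asymptotically best respond to their recent payoffs. With compact action sets and no chance moves, a caution condition guarantees that the probability and the frequency of being near a pure SPNE play converge to one. Rules that use only a player's own payoffs meet these conditions. A further rule makes the number of mistakes grow as slowly as any prescribed unbounded function. That number cannot be kept bounded, compactness cannot be dropped, and no local rule that keeps exploring can guarantee convergence to a single equilibrium.

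Key words: reinforcement learning, extensive-form games, infinite horizon, continuous games

JEL Classification: C73, D83

## 1 Introduction

Many standard applications of subgame perfect Nash equilibrium (SPNE) are infinite games. In alternating-offer bargaining, for instance, there is a continuum of offers and no last move. This paper asks whether players can reach equilibrium in such games when they only attach valuations to actions and revise them in the light of their own payoffs.

For finite games the closest result is Theorem 2 of Pak and Xu [16], which builds on Jehiel and Samet [11] and Laslier and Walliser [13]. It concerns games in which a player is indifferent between two outcomes only if all players are. Suppose every action is tried infinitely often. The theorem says that the probability and the frequency of SPNE play converge to one exactly when each mover comes to choose equilibrium actions once play in all later subgames has converged. The proof is an induction from the terminal nodes, and the following example shows what goes wrong in an infinite tree.

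**Example 1.** Two players move alternately at nodes $z_0,z_1,\ldots$, and the mover either stops or continues. Fix signs $s_j\in\{-1,1\}$ and numbers $p_j\in[1/4,3/4]$, with $s_{-1}=1$. If play stops at $z_j$, the mover receives $s_jp_j10^{-j}$ and her opponent receives $s_{j-1}10^{-(j-1)}$. If it never stops, both receive zero. Payoffs are continuous, and neither player has a tie.

Write $X_j=1$ for stopping at $z_j$ and $X_j=-1$ for continuing. Against pure later behavior, the unique best reply at $z_j$ is
$$X_j=-s_jX_{j+1}.\tag{1}$$
Players who toss fair coins forever never approach the two pure equilibria. Yet they try every action infinitely often, and they satisfy Pak and Xu's inductive condition vacuously. □

The difficulty goes beyond the method of proof. Theorem 7 shows that in almost all of these games, players who learn locally and keep exploring cannot settle on any one equilibrium, pure or mixed. A player must therefore respond correctly to later behavior that may never stop changing. Our conditions achieve this by making behavior change more slowly at later nodes. There are three positive results, all allowing an infinite horizon and arbitrary ties.

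1. With finite action sets and chance moves, Theorem 3 gives a necessary and sufficient condition, under exploration and inertia, for behavior to converge almost surely to the set of SPNE.
2. With compact action sets, Theorem 5 and Corollary 6 show that cautious players come arbitrarily close to pure SPNE plays, with conditional probability and frequency both tending to one.
3. In the same games, Theorem 11 gives, for any nondecreasing unbounded $g$, a deterministic rule that eventually makes at most $g(t)$ mistakes in $t$ periods.

The rules we exhibit need no information about the horizon, the discount factors or other players' payoffs. A mover does use the number of moves that precede her own.

Several ingredients come from earlier work. Separation of time scales is used by Borkar [4] and by Leslie and Collins [14], sliding windows by Garivier and Moulines [8], and repeated sampling of actions by Osborne and Rubinstein [15]. In finite-horizon trees with a common objective, Auger, Couëtoux and Teytaud [2] enlarge the set of tried actions gradually, while Shah, Xie and Xu [18] and Kao, Wei and Subramanian [12] tune exploration by level. For finite-state discounted games, Zinkevich, Greenwald and Littman [20] show that value iteration can cycle, and Daskalakis, Golowich and Zhang [5] learn nonstationary coarse correlated equilibria to a preassigned accuracy. We know of no earlier payoff-based rule that converges to SPNE play in all continuous perfect-information games.

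Section 2 sets out the model. Section 3 proves the general results and their limits, Section 4 analyzes three rules, and Section 5 concludes.

## 2 The Model

There are finitely many players, and actions lie in a compact metric space $X$. A node is a finite sequence of actions, and its *depth* is its length. The root $z_0$ is the empty sequence. Each node $z$ has a mover $i(z)$ and a nonempty compact action set $A_z\subset X$. Its successors are the nodes $za$ with $a\in A_z$.

Let $G_j$ be the set of nodes of depth $j$. On each $G_j$, the mover is locally constant and $z\mapsto A_z$ is continuous in the Hausdorff metric. The set $\Xi$ of infinite plays is then compact in the product topology, for which we fix a metric $d$. Each payoff function $u^i:\Xi\to\mathbb R$ is continuous. A terminal node is represented by a sequence of nodes with one action each.

We consider two classes of games.

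* In $\Gamma_f$, action sets are finite, and some nodes may be chance nodes with fixed full-support lotteries. Equilibria are in behavior strategies.
* In $\Gamma_c$, action sets are compact and there are no chance nodes. Here $E(z)$ is the set of plays through $z$ induced by pure SPNE of the subgame at $z$.

Both classes contain all the games of [16]. In both, continuity gives the one-shot deviation principle: a profile is a SPNE if and only if no mover gains, in the subgame at her node, by changing her action at that node alone [7, Theorem 4.2].

Each decision node has a *list* $a_1^z,a_2^z,\ldots$ of actions in $A_z$, possibly with repetitions. For every $j$ and $\varepsilon>0$, we require an $m$ such that the first $m$ terms are $\varepsilon$-dense in $A_z$ for all $z\in G_j$. Such lists always exist: take a dense sequence $(x_k)$ in $X$ and let $a_k^z$ be a point of $A_z$ nearest to $x_k$. A finite action set appears in its list in full. A node is *reachable* if all its moves are listed actions or chance moves. There are countably many reachable nodes.

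In each period $t=1,2,\ldots$ the game is played once, producing $\xi_t\in\Xi$. A mover assigns valuations to finitely many listed actions and takes one with the highest valuation, breaking ties by list order. Let $\mathscr F_t=\sigma(\xi_1,\ldots,\xi_t)$. Given $\mathscr F_{t-1}$, the randomizations at different nodes are independent. Thus $\xi_t$ is generated by an $\mathscr F_{t-1}$-measurable behavior profile $\pi_t$. We write $P_t(\cdot\mid z)$ for the law of the play that $\pi_t$ generates from $z$, and $N_t(z)$ for the number of visits to $z$ in the first $t$ periods.

A rule is *local* if the choice at $z$ is a measurable function only of $z$, an independent random seed attached to $z$, and the mover's own actions and payoffs at earlier visits to $z$.

For a decision node $z\in G_j$ in period $t$, we use the abbreviations
$$n=N_{t-1}(z),\qquad \lambda=\lambda(n)=\log(n+8),\qquad h=h_j(n)=\lambda^{15^j},\qquad W=\lceil h^8\rceil .$$
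Thus $2<\lambda\le h$ and $h_{j+1}=h_j^{15}$. The exponents are chosen for convenience.

The *menu* at $z$ consists of the first $\lceil\lambda\rceil$ terms of the list. The first $\lceil\lambda/2\rceil$ terms are *established*. The *record* of an action $a$ at $z$ consists of the last $W$ payoffs that $i(z)$ received after taking it, padded with zeros if there are fewer. Let $f_t(a)$ be the average of the record and $\hat F_t(a,c)$ the fraction of its entries below $c$. The true current counterpart of this fraction is
$$F_t(a,c)=P_t\big(u^{i(z)}<c\mid za\big).$$

The next rule is a cautious version of Pak and Xu's simple recollection rule.

**Example 2 (Worst Recollection Rule).** With probability $1/h$ the mover draws a wild card. She then gives the menu actions independent uniform valuations, and so chooses uniformly among them. Otherwise she draws $\theta$ uniformly from $[0,1]$ and considers the first $\lceil\lambda/2-\theta\rceil$ terms of her list. For each action considered, she recalls $\lceil h^2\rceil$ entries of its record, independently and uniformly, and values the action at the worst of them. □

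The random cutoff brings new actions into regular use gradually.

## 3 Main Results

We first show that exploration and inertia make each record an accurate picture of current behavior in the subgame that follows. We then derive convergence in $\Gamma_f$ and in $\Gamma_c$. Every assumption is imposed player by player, so players may follow different rules. The symbol $\|\cdot\|$ denotes total variation distance.

### 3.1 Exploration and Inertia

**Assumption 1.** There are constants $C_j$ such that, at each of the player's nodes $z\in G_j$ and in every period, only menu actions are chosen, each has probability at least $h^{-3}$, and those that are not established have total probability at most $C_j/h$.

The last requirement is automatic in $\Gamma_f$, where all actions are established once $n$ is large.

**Assumption 2.** There are constants $C_j$ such that, at each of the player's nodes $z\in G_j$ and in every period,
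$$\|\pi_{t+1}(\cdot\mid z)-\pi_t(\cdot\mid z)\|\le \frac{C_j}{h}\,\mathbb 1(z\in\xi_t).$$

Call a node *active* in period $t$ if each of its moves is a chance move or is established in period $t$ at the node where it is taken.

**Lemma 1.** *Let the game be in $\Gamma_f$ or $\Gamma_c$, and let Assumption 1 hold for all players. With probability one, for each $j$ there is $K$ such that, for all large $t$, every active $z\in G_j$ satisfies the following.*

*(a) $N_{t-1}(z)\ge t/(\log t)^K$.*

*(b) If $z$ is a decision node, each established action was taken at least $W$ times in the last $\lceil h^{12}\rceil$ visits to $z$.*

*In particular, every reachable node is eventually active and is visited infinitely often.*

*Proof.* Fix a reachable node $y$ and a measurable $\varphi:\Xi\to[0,1]$. Let $\tau_k$ be the period of the $k$-th visit to $y$, and put
$$D_k=\varphi(\xi_{\tau_k})-\int\varphi\,dP_{\tau_k}(\cdot\mid y),$$
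with $D_k=0$ if $\tau_k=\infty$. Given $\mathscr F_{s-1}$ and $y\in\xi_s$, the play $\xi_s$ has law $P_s(\cdot\mid y)$. Hence the $D_k$ are martingale differences bounded by one. By the Azuma–Hoeffding inequality, for any block $I$ of consecutive integers the bound
$$\Big|\sum_{k\in I}D_k\Big|\le\sqrt{|I|}\,\log t\tag{2}$$
fails with probability at most $2\exp(-(\log t)^2/2)$.

Fix a depth bound and a finite set of rational thresholds. Consider the nodes $y$ within that depth whose moves are chance moves or are among the first $\lceil\lambda(t)\rceil$ listed terms. Let $\varphi$ range over the indicators of such moves at $y$ and the indicators of $\{u^i<c\}$ for the given thresholds. Let $I$ range over blocks in $\{1,\ldots,t\}$. The number of triples $(y,\varphi,I)$ is at most polynomial in $t$. By the Borel–Cantelli lemma, (2) almost surely holds for all of them once $t$ is large. From now on we work on the event that this is so for every depth bound and every finite set of rational thresholds.

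Statement (a) holds at the root. Assume it at depth $j$, and let $a$ be established at an active decision node $z\in G_j$. Since $\lambda(n/2)\ge\lambda(n)/2$, the action was on the menu in each of the last $\lfloor n/2\rfloor$ visits, with probability at least $h^{-3}$. By (2), for $r\le n/2$ it was taken at least
$$rh^{-3}-\sqrt r\,\log t$$
times in the last $r$ visits.

Now $h$ is at most a power of $\log t$, and (a) gives $\log t=O(h)$. For $r=\lfloor n/2\rfloor$ the displayed bound is eventually at least $n/(3h^3)$, which proves (a) for $za$. For $r=\lceil h^{12}\rceil$ it is at least $h^9-O(h^7)\ge W$, which proves (b). At a chance node, (2) shows that a move of probability $p$ is eventually taken at least $pN_{t-1}(z)/2$ times. This completes the induction. The last assertion follows from (a) by induction along the moves of a reachable node. □

By (a), $h\sim(\log t)^{15^j}$ uniformly over active nodes of depth $j$. Below, $O(\cdot)$ bounds hold for all sufficiently large $t$, uniformly over the active nodes of a given depth.

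**Lemma 2.** *Let Assumptions 1 and 2 hold for all players. With probability one, for every $j$ and $\varepsilon>0$,*
$$\hat F_t(a,c-\varepsilon)-O(h^{-3})\ \le\ F_t(a,c)\ \le\ \hat F_t(a,c+\varepsilon)+O(h^{-3}),$$
*uniformly over active decision nodes $z\in G_j$, established actions $a$ at $z$, and $c\in\mathbb R$.*

*Proof.* We may take $\varepsilon$ rational. By uniform continuity there is $J>j$ such that plays with the same first $J$ moves give payoffs within $\varepsilon/2$ of each other.

Let $s$ be one of the last $W$ periods before $t$ in which $a$ was taken. By Lemma 1(b), $z$ was visited at most $\lceil h^{12}\rceil$ times in periods $s,\ldots,t-1$, and so was each node after $z$. Let $y$ be an active decision node of depth less than $J$ in the subgame at $za$. By Lemma 1(a), its visit count was at least $\sqrt t$ throughout these periods. Its depth is at least $j+1$, so Assumption 2 gives
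$$\|\pi_s(\cdot\mid y)-\pi_t(\cdot\mid y)\|=O(h^{12}h^{-15})=O(h^{-3}).$$
By Assumption 1, a play drawn from $P_t(\cdot\mid za)$ stays among active nodes up to depth $J$, except with probability $O(h^{-15})$. Coupling move by move, we can therefore make plays from $P_s(\cdot\mid za)$ and $P_t(\cdot\mid za)$ share their first $J$ moves, except with probability $O(h^{-3})$.

Choose $c^-,c^+\in(\varepsilon/2)\mathbb Z$ with $c^-\in[c-\varepsilon,c-\varepsilon/2]$ and $c^+\in[c+\varepsilon/2,c+\varepsilon]$. The coupling gives
$$F_s(a,c^-)-O(h^{-3})\le F_t(a,c)\le F_s(a,c^+)+O(h^{-3}).$$
Average this over the $W$ periods $s$. By (2) at the node $za$, the average of $F_s(a,c^\pm)$ differs from $\hat F_t(a,c^\pm)$ by at most $\log t/\sqrt W=O(h^{-3})$. Only finitely many thresholds are needed here, because payoffs are bounded. Monotonicity of $\hat F_t(a,\cdot)$ finishes the proof. □

Lemma 2 does not require later behavior to converge or to be optimal. This is what allows us to do without terminal nodes.

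### 3.2 Finite Action Sets

The next condition asks the player to exploit her records. It refers only to quantities she can compute.

**Assumption 3.** At each of the player's nodes $z$, with probability one,
$$\max_{b\in A_z}f_t(b)-\sum_{a\in A_z}\pi_t(a\mid z)f_t(a)\to0 .$$

Give the behavior profiles of a game in $\Gamma_f$ the product topology, which is compact and metrizable.

**Theorem 3.** *Let the game be in $\Gamma_f$, and let Assumptions 1 and 2 hold for all players. Then the distance from $\pi_t$ to the set of SPNE converges to zero with probability one if and only if Assumption 3 holds for all players.*

*Proof.* Let $V(a;\pi)$ be the expected payoff of $i(z)$ from $za$ under $\pi$, and put
$$R_z(\pi)=\max_{b\in A_z}V(b;\pi)-\sum_{a\in A_z}\pi(a\mid z)V(a;\pi).$$
Payoffs are uniform limits of functions of finitely many moves, so $R_z$ is continuous. By the one-shot deviation principle, the SPNE are the common zeros of the $R_z$. By compactness, $\pi_t$ approaches this set if and only if $R_z(\pi_t)\to0$ for every decision node $z$.

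Every node is eventually active and every action is eventually established. Integrating the inequalities of Lemma 2 over a bounded interval containing all payoffs gives
$$\limsup_{t\to\infty}|f_t(a)-V(a;\pi_t)|\le\varepsilon$$
for every $\varepsilon>0$. Hence the difference between $R_z(\pi_t)$ and the expression in Assumption 3 tends to zero almost surely. There are countably many nodes, so the equivalence follows. □

In the games of [16], the SPNE are the profiles that use only backward-induction actions. There the convergence in Theorem 3 is Pak and Xu's conclusion that the conditional probability of an equilibrium action tends to one at every node.

Inertia cannot be omitted, even in a finite game. Let player 1 choose Out, worth 1 to her, or In. After In, an indifferent player 2 chooses $l$ or $r$, worth 0 and 3 to player 1. Suppose player 2 alternates between $l$ and $r$, apart from wild cards of probability $1/h$. Then $f_t(\text{In})\to3/2$, so under Assumptions 1 and 3 player 1 enters with probability tending to one. The profile $(\text{In},l)$ is then a limit point of $\pi_t$, and it is not an equilibrium.

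### 3.3 Compact Action Sets

If player 2 in the last example tosses a fair coin instead, behavior converges to a mixed SPNE. But half of the plays are $(\text{In},l)$, which no pure SPNE induces. To obtain pure equilibrium plays, we replace Assumption 3 by a caution condition: when some action rarely pays less than $c$, the player's own choices should rarely pay less than $c$.

**Assumption 4.** For every $j$ and $m$ there is a constant $C$ such that, at each of the player's nodes $z\in G_j$, in every period, for every $b\in\{a_1^z,\ldots,a_m^z\}$ and every $c\in\mathbb R$,
$$\sum_a\pi_t(a\mid z)\hat F_t(a,c)\le C\big(h^{-1}+h^2\hat F_t(b,c)\big).$$

We will argue by induction on the number of moves for which a play can be justified. Fix $\varepsilon>0$, and let $E_0^\varepsilon(z)$ contain all plays through $z$. A play $x$ through $za$ belongs to $E_{J+1}^\varepsilon(z)$ if $x\in E_J^\varepsilon(za)$ and the set
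$$\big\{b\in A_z:\ u^{i(z)}(y)\le u^{i(z)}(x)+3\varepsilon\ \text{ for some }y\in E_J^\varepsilon(zb)\big\}$$
is $\varepsilon$-dense in $A_z$. At a given node, this last requirement restricts $u^{i(z)}(x)$ to a half-line or not at all. So these sets are measurable among plays through reachable nodes.

The sets are nonempty, by induction. Indeed, choose a play in $E_J^\varepsilon(zb)$ for each $b$ in a finite $\varepsilon$-dense set $B\subset A_z$. The best of these for $i(z)$ lies in $E_{J+1}^\varepsilon(z)$. For such a set $B$, define
$$c(z)=\max_{b\in B}\ \inf\{u^{i(z)}(y):y\in E_J^\varepsilon(zb)\},\tag{3}$$
and let $b^*$ attain the maximum. The definitions give two facts.

* **(F1)** A play through $zb^*$ that pays $i(z)$ less than $c(z)$ lies outside $E_J^\varepsilon(zb^*)$.
* **(F2)** A play in $E_J^\varepsilon(za)$ that pays $i(z)$ at least $c(z)-2\varepsilon$ lies in $E_{J+1}^\varepsilon(z)$.

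The next lemma does not involve learning. It is a variant of approximation results of Fudenberg and Levine [6], Harris [9], Hellwig et al. [10] and Börgers [3]. We prove the form we need, using punishment paths as in Abreu [1].

**Lemma 4.** *Let the game be in $\Gamma_c$. For every node $z$ and $\delta>0$ there is $k$ such that every play in $E_k^{1/k}(z)$ is within $\delta$ of $E(z)$.*

*Proof.* Let $Q(z)$ be the set of limits of sequences $x_k\in E_{J_k}^{\varepsilon_k}(z_k)$, where $z_k\to z$ among nodes of the same depth, $J_k\to\infty$ and $\varepsilon_k\to0$. Take $x\in Q(z)$ and such a sequence.

If $x$ passes through $za$, then $x\in Q(za)$. This is because $x_k\in E_{J_k-1}^{\varepsilon_k}(z_ka_k)$, where $a_k\to a$ is the action of $x_k$ at $z_k$.

Next let $b\in A_z$. For large $k$ we have $i(z_k)=i(z)=:i$. Continuity of the action sets and $\varepsilon_k$-density give $b_k\to b$ and $y_k\in E_{J_k-1}^{\varepsilon_k}(z_kb_k)$ with $u^i(y_k)\le u^i(x_k)+3\varepsilon_k$. A limit point $y$ of $(y_k)$ satisfies
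$$y\in Q(zb),\qquad u^i(y)\le u^i(x).\tag{4}$$

Now assign a play $x_w\in Q(w)$ to each node $w$ of the subgame at $z$, starting with $x_z=x$. If $x_w$ takes $a$ at $w$, put $x_{wa}=x_w$. For $b\ne a$, obtain $x_{wb}$ by applying (4) at $w$. The pure profile that prescribes at each $w$ the action of $x_w$ induces $x_w$ from $w$. By (4) it admits no profitable one-shot deviation. Hence $Q(z)\subset E(z)$.

If the lemma failed, there would be plays $x_k\in E_k^{1/k}(z)$, none within $\delta$ of $E(z)$. By compactness they would have a limit point in $Q(z)$, a contradiction. □

**Theorem 5.** *Let the game be in $\Gamma_c$, and let Assumptions 1, 2 and 4 hold for all players. With probability one, for every reachable node $z$ and every $\delta>0$,*
$$P_t\big(\{x:d(x,E(z))>\delta\}\mid z\big)=O(1/\log t).$$

*Proof.* Work on the event of Lemmas 1 and 2, and fix $\varepsilon>0$. We show by induction on $J$ that, for every $j$,
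$$P_t\big(\Xi\setminus E_J^\varepsilon(z)\mid z\big)=O(1/h)\quad\text{uniformly over active }z\in G_j.\tag{5}$$
For $J=0$ the probability is zero. Assume (5) for $J$ at all depths, and fix $j$.

Choose $m$ such that $B=\{a_1^z,\ldots,a_m^z\}$ is $\varepsilon$-dense in $A_z$ for every $z\in G_j$. Define $c=c(z)$ and $b^*$ by (3). By Lemma 1(a), for large $t$ all actions in $B$ are established at every active $z\in G_j$. Thus $zb^*$ is active, and (F1) and the induction hypothesis give $F_t(b^*,c)=O(h^{-15})$.

By Lemma 2, $\hat F_t(b^*,c-\varepsilon)=O(h^{-3})$. Assumption 4 then gives
$$\sum_a\pi_t(a\mid z)\hat F_t(a,c-\varepsilon)=O(1/h),$$
and a second use of Lemma 2 yields
$$\sum_{a\text{ established}}\pi_t(a\mid z)F_t(a,c-2\varepsilon)=O(1/h).\tag{6}$$

By (F2), a play through $za$ can lie outside $E_{J+1}^\varepsilon(z)$ in only three ways.

* The action $a$ is not established. This has probability $O(1/h)$ by Assumption 1.
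* It is established and the play lies outside $E_J^\varepsilon(za)$. This has probability $O(h^{-15})$ by the induction hypothesis.
* It is established and the mover's payoff is below $c-2\varepsilon$. This has probability $O(1/h)$ by (6).

This proves (5). Finally, each reachable node is eventually active, and then $1/h=O(1/\log t)$. Apply (5) with $J=k$ and $\varepsilon=1/k$, where $k$ is given by Lemma 4. □

**Corollary 6.** *Under the hypotheses of Theorem 5, for every $\delta>0$,*
$$P\big(d(\xi_t,E(z_0))\le\delta\big)\to1.$$
*Moreover, at every reachable node $z$, the fraction of plays through $z$ that lie within $\delta$ of $E(z)$ converges to one almost surely.*

*Proof.* The first claim follows by bounded convergence. For the second, apply the strong law for bounded martingale differences to the $D_k$ in the proof of Lemma 1, with $y=z$ and $\varphi(x)=\mathbb 1(d(x,E(z))>\delta)$. □

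In a finite game, a play within a small enough $\delta$ of $E(z)$ belongs to $E(z)$. Both conclusions of Pak and Xu therefore hold in every finite game without chance moves, whatever its ties. In Rubinstein's bargaining game with discounting [17], the equilibrium play is unique, so cautious players learn to agree immediately on shares approaching the Rubinstein shares.

### 3.4 Limits to Learning

Theorem 3 gives convergence to a set. For local rules this cannot be strengthened to convergence to a point, even without ties. The last step of the proof is the argument familiar from Tsirelson's equation in discrete time; see Yor [19].

**Theorem 7.** *Fix local rules for Example 1, and draw the parameters $s_j$ and $p_j$, $j\ge0$, independently and uniformly. For almost every resulting game, the following event has probability zero: every $z_j$ is visited infinitely often, and the stopping frequencies at the nodes converge to a SPNE in behavior strategies.*

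*Proof.* Let $\omega_j$ consist of $s_j$, $p_j$ and the seed at $z_j$. The $\omega_j$ are independent. The payoffs observed at $z_j$ depend on the parameters only through those with index at least $j$.

Run the subgame at $z_j$ by itself, with the same rules and seeds, and let $q_j$ be the upper limit of its stopping frequency at $z_j$. Then $q_j$ is a function of $(\omega_k)_{k\ge j}$. By locality and induction on $n$, the $n$-th play through $z_j$ in the full game is the $n$-th play of this separate run. By Fubini's theorem, it suffices to show that the event $S$ that $(q_j)$ is a SPNE has probability zero.

Under $(q_k)$, the mover's value of continuing at $z_j$ depends only on $s_j$ and $(\omega_k)_{k>j}$. Her value of stopping is $s_jp_j10^{-j}$. Since $p_j$ is independent of the former variables and has no atoms, the two values almost surely differ. Hence, almost surely on $S$, all the numbers $X_j=2q_j-1$ lie in $\{-1,1\}$ and satisfy (1).

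The event that $|X_j|=1$ and (1) holds for all large $j$ is a tail event. If $P(S)>0$, this tail event has probability one. Then
$$Y_J=X_J\prod_{k=0}^{J-1}(-s_k)$$
converges almost surely to some $Y$ with $|Y|=1$. For $J\ge m+2$, the factor $s_{m+1}$ has mean zero and is independent of $\omega_0,\ldots,\omega_m$ and the other factors jointly. So $E[Y_J\mid\omega_0,\ldots,\omega_m]=0$. Letting $J\to\infty$ and then $m\to\infty$ gives $Y=0$ by martingale convergence, a contradiction. □

At a node visited infinitely often, convergence of choice probabilities implies convergence of frequencies to the same limit. So the theorem also rules out convergence of $\pi_t$ to a single SPNE.

The next result applies even to centralized learning. A *procedure* is any randomized way of choosing $\xi_t$ from the tree, the earlier plays and all players' payoffs from those plays. It *learns* a game if, for each $\delta>0$, the expected fraction of plays farther than $\delta$ from $E(z_0)$ tends to zero.

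**Theorem 8.** *(a) There is a game in $\Gamma_c$ in which every procedure that learns all of $\Gamma_c$ almost surely takes a non-equilibrium first action infinitely often.*

*(b) No procedure learns all two-move win-lose games with the discrete action set $\mathbb N$.*

*Proof.* (a) Take one player on the infinite binary tree, with payoff 1 if her first move is $L$ and 0 if it is $R$. Suppose that, for some $T$, with positive probability $R$ is never the first move after period $T$. Choose a depth at which more than $T$ nodes follow $R$. For one of these nodes, say $y$, there is positive probability that in addition $y$ is never reached.

Change the payoff to 2 on plays through $y$. The new game is in $\Gamma_c$, and its equilibrium plays all begin with $R$. With the same random seed, the procedure acts identically in both games until $y$ is reached. So in the new game it has positive probability of always choosing $L$ after period $T$, and it does not learn that game.

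(b) Player 1 chooses $m$, player 2 then chooses $n$, and player 1 wins if $w(m,n)=1$, where $w\in\{0,1\}^{\mathbb N\times\mathbb N}$. For a fixed seed, the first $t$ plays inspect finitely many entries of $w$. By bounded convergence, player 1's expected fraction of wins in $t$ periods is continuous in $w$.

If the procedure learned all these games, these functions would converge pointwise to the indicator that $w$ has a row of ones. Both that set and its complement are dense, so the indicator is nowhere continuous. This contradicts Baire's theorem that a pointwise limit of continuous real functions on a nonempty complete metric space has a point of continuity. □

Pak and Xu close by noting that they know of no convergent rule that stops experimenting. Part (a) shows that none exists for the class of continuous games. Part (b) shows that compactness is needed even under their no-indifference condition.

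## 4 Examples

The first two rules satisfy the hypotheses of Theorems 5 and 3, respectively. The third aims at few mistakes and is analyzed directly. All three are local.

For fixed $j$, one more visit raises $\lambda$, $h$, $h^2$ and $h^8$ by $o(1/h)$. So for large $n$, the integers $W$ and $\lceil h^2\rceil$ rise by at most one per visit, and the empirical distribution of each record changes by at most $2/W$. Bounded values of $n$ can be absorbed into the constants of the assumptions.

### 4.1 Worst Recollection

**Theorem 9.** *In every game in $\Gamma_c$, the worst recollection rule satisfies Assumptions 1, 2 and 4.*

*Proof.* The menu has at most $\lambda+1\le h^2$ actions, so the wild card gives each of them probability at least $h^{-3}$. Actions that are not established are chosen only through the wild card. This gives Assumption 1.

Choice probabilities change only after a visit. Put $k=\lceil h^2\rceil$ and couple the choices at two consecutive visits. We can arrange that neither uses the wild card except with probability $1/h$, and that the cutoffs agree except with probability $o(1/h)$. At most $\lambda$ actions are then considered. For each, the first $k$ recollections can be made to agree except with probability $2k/W$. An extra recollection, if there is one, lowers the minimum with probability at most $1/(k+1)$. The choices therefore differ with probability at most
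$$O(1/h)+\lambda\Big(\frac{2k}{W}+\frac1{k+1}\Big)=O(1/h).$$
This gives Assumption 2.

For large $n$, each $b$ among the first $m$ terms is considered whenever there is no wild card. Its valuation is below $c$ with probability at most $k\hat F_t(b,c)$. If its valuation is at least $c$, so is that of the chosen action. A considered action $a$ has valuation at least $c$ with probability $(1-\hat F_t(a,c))^k$. Since $x(1-x)^k\le1/k$ on $[0,1]$,
$$\sum_a\pi_t(a\mid z)\hat F_t(a,c)\le\frac1h+k\hat F_t(b,c)+\frac\lambda k\le\frac2h+2h^2\hat F_t(b,c).$$
This gives Assumption 4. □

### 4.2 Moving Averages

This rule is a version of sample averaging [11, 16] with limited memory. With probability $1/h$ the mover draws the wild card of Example 2. Otherwise she values each menu action at
$$v_t(a)=f_t(a)+\eta_t^a/h,$$
where the $\eta_t^a$ are independent standard Gumbel variables.

**Theorem 10.** *In every game in $\Gamma_f$, the moving average rule satisfies Assumptions 1, 2 and 3.*

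*Proof.* Assumption 1 follows from the wild card and the finiteness of $G_j$. For large $n$ the menu is $A_z$, and without a wild card $a$ is chosen with probability proportional to $\exp(hf_t(a))$.

Let $U$ bound the absolute payoffs. One visit changes $hf_t(a)$ by at most $4Uh/W+o(1/h)=O(1/h)$. The logit probabilities are Lipschitz in these exponents, and the wild card has probability at most $1/h$ at both visits. So Assumption 2 holds.

An action whose average trails the best by $x$ has logit probability at most $e^{-hx}$, and $xe^{-hx}\le1/h$. The expression in Assumption 3 is therefore at most $(2U+|A_z|)/h$. By Lemma 1 it tends to zero. □

### 4.3 Trimmed Worst Case

Let $g:\mathbb N\to[1,\infty)$ be nondecreasing and unbounded, and put
$$\kappa(n)=1+\lfloor\log g(n)\rfloor,\qquad r_j(n)=\big\lceil g(n)^{1/(j+2)}\big\rceil.$$
At her $n$-th visit to $z\in G_j$, the mover considers the first $\kappa(n)$ terms of her list. She values each action at the $r_j(n)$-th lowest payoff it has ever given her, or at $+\infty$ if she has taken it fewer than $r_j(n)$ times. Thus she forgives a limited number of bad outcomes, and earlier movers forgive more. The rule is deterministic and uses only the order of payoffs.

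**Theorem 11.** *Suppose all players use the trimmed worst-case rule in a game in $\Gamma_c$. For every $\delta>0$ and all large $t$, at most $g(t)$ of the first $t$ plays are farther than $\delta$ from $E(z_0)$.*

*Proof.* Fix $\varepsilon>0$. We show by induction on $J$ that for each $j$ there is a constant $C_{J,j}$ with the following property. For all $z\in G_j$ and all $n$, at most
$$C_{J,j}\,\kappa(n)^J r_j(n)\tag{7}$$
of the first $n$ plays through $z$ lie outside $E_J^\varepsilon(z)$. If $z$ is visited fewer than $n$ times, all plays through it are counted.

The case $J=0$ is trivial. Assume the claim for $J$ at all depths. Choose $m$, $B$, $c=c(z)$ and $b^*$ as in the proof of Theorem 5. Since $\kappa^Jr_{j+1}/r_j\to0$, there is $n_0$, independent of $z\in G_j$, such that for $n\ge n_0$,
$$\kappa(n)\ge m\qquad\text{and}\qquad C_{J,j+1}\,\kappa(n)^Jr_{j+1}(n)<r_j(n).$$

At a visit $n\ge n_0$, (F1) shows that $b^*$ has produced fewer than $r_j(n)$ payoffs below $c$. Its valuation is therefore at least $c$. So is the valuation of the chosen action, which has therefore also produced fewer than $r_j(n)$ payoffs below $c$.

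Apply this observation to each action at its last use among visits $n_0,\ldots,n$. At most $\kappa(n)$ actions are used in the first $n$ visits, and those not used from visit $n_0$ on account for fewer than $n_0$ plays. Hence at most $n_0+\kappa(n)r_j(n)$ of the first $n$ plays pay the mover less than $c$.

By the induction hypothesis, at most $C_{J,j+1}\kappa(n)^{J+1}r_{j+1}(n)$ of these $n$ plays lie outside the set $E_J^\varepsilon(za)$ of the successor they pass through. Adding the two counts and using (F2) proves (7) for $J+1$.

At the root, take $J=k$ and $\varepsilon=1/k$ with $k$ from Lemma 4. The bound (7) is then $O\big((1+\log g(t))^k\sqrt{g(t)}\big)=o(g(t))$. □

By Theorem 8(a), no procedure attains this guarantee for a bounded $g$. So a nondecreasing bound $g\ge1$ on the number of mistakes is attainable throughout $\Gamma_c$ if and only if it is unbounded.

## 5 Concluding Remarks

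Reinforcement learning can reach subgame perfect play without a finite tree and without restrictions on ties. Inertia that increases with depth lets each mover follow behavior that may never converge, and caution makes the realized plays approach those of pure equilibria.

The wider class of games has a price. Assumptions 1 and 2 are stronger than the exploration condition of Pak and Xu, so on their finite games their theorem admits more rules. Our bounds are also asymptotic, and the time needed for them to take effect can be very large. Two questions remain open here. One is whether a local rule that ignores the depth of its node can learn all continuous games. The other is what can be learned when chance moves and infinite action sets occur together.
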